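\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pX}{\mathsf{X}}
\newcommand{\pY}{\mathsf{Y}}
\newcommand{\pZ}{\mathsf{Z}}

\begin{document}
\title{The accuracy of an exactly solvable ansatz\\ for classical and quantum lattice models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim's ansatz bounds the free energy of a two-dimensional lattice model using marginals on $L\times L$ blocks that obey Markov constraints exactly. We show that any classical distribution whose conditional mutual informations at scale $L/18$ are at most $\varepsilon$ lies within relative entropy $49\varepsilon$ per block of one that obeys all the Markov constraints at scale $L$ exactly. As $L$ grows through multiples of a fixed length, the error of the ansatz is then exponentially small for every weakly mixing finite-range model, and for the Ising model away from its critical point. At the critical point it is $\Theta(L^{-2})$. The quantum analogue is false. We give a qubit model at arbitrary positive temperature in which the same conditional mutual informations are exponentially small, but the error of the ansatz is $\Omega(L^{-4})$. This lower bound also holds for a gapped model whose ground state is prepared by a depth-two circuit.
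\end{abstract}

\tableofcontents

\section{Introduction}

A variational calculation of the free energy needs trial states whose entropy can be computed. In two dimensions, the obvious choice is a product of independent $L\times L$ blocks. Such a state has no correlations across the block boundaries, and it determines the free energy density only up to $O(1/L)$.

Kim~\cite{Kim} proposed a family that keeps these correlations. The blocks are laid like bricks in a wall, and the trial state is specified by its marginal on four neighboring bricks. If this marginal is consistent with translations and obeys two conditional independence relations, then it extends to the plane, and the entropy of the extension is given by an inclusion-exclusion formula. In probability theory these extensions are known as Pickard fields~\cite{Pickard}, and block versions of them have been used in constrained coding~\cite{FJ}. Quantum versions of the ansatz were developed in Refs.~\cite{KimPRX,KimSimple}.

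The reason to expect this family to be accurate is an entropy scaling law. If the entropy of a region is a volume term plus a boundary term, up to small corrections, then the relevant conditional mutual informations are small. The ansatz, however, requires them to \emph{vanish}. The constraints are nonlinear and they overlap, so a correction that enforces one of them will generally spoil another. It is not clear that any feasible point lies near the equilibrium state. To our knowledge, no rate of convergence better than that of independent blocks has been proved.

In this paper we ask whether an approximate scaling law can be made exact. For classical systems, it can. Given any distribution, we construct another one that obeys every Markov constraint between unions of bricks. The relative entropy between the two is linear in the violation of the constraints on a somewhat finer scale. This gives exponential convergence of the ansatz for weakly mixing finite-range models and for the noncritical Ising model. For the critical Ising model we find the exact rate, $L^{-2}$.

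For quantum systems, it cannot. In an exact quantum Markov chain, the modular flow carries no signal from one end to the other, however long we wait. In the two models that we study, it carries a wave packet across in time $O(L)$. This keeps the equilibrium state polynomially far from every exact Markov chain, although the conditional mutual information along the chain is exponentially small.

Let us compare these results with earlier work. Exponentially accurate approximations to the free energy are known under mixing assumptions, from transfer matrices~\cite{MP} and from the Markov entropy decomposition~\cite{PH,Scalet}. They do not provide feasible points of the ansatz. Nor do the constructions of Refs.~\cite{Kim2016,BK}, which build a global state from approximately Markovian data without making the constraints exact. We borrow from them the idea of generating a state patch by patch. The new ingredient is the order in which the spins along the boundary of a brick are drawn.

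On the quantum side, it is known that approximate Markov chains can be far from exact ones~\cite{ILW,CSW}, through examples that are not lattice models. Closer to our work, Li, Lin, McGreevy and Shi~\cite{LLMS} used modular flow to show that a strict area law is incompatible with chirality. Our obstruction is quantitative, and it occurs in the trivial phase and at arbitrarily high temperature.

Section~\ref{sec:summary} fixes the notation and states the results. Section~\ref{sec:exact} contains the classical construction. We apply it to the free energy in Section~\ref{sec:free} and to the critical point in Section~\ref{sec:critical}. Section~\ref{sec:quantum} treats quantum systems, and Section~\ref{sec:discussion} lists what remains open.

\section{Summary}\label{sec:summary}

Each site of $\mathbb{Z}^2$ carries a spin with $q<\infty$ values. Throughout, $L=18\ell$ for an integer $\ell\geq1$. We use two tilings of the plane. The \emph{bricks} are the squares
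\[
\{0,\dots,L-1\}^2+(iL-jL/2,\;jL),\qquad i,j\in\mathbb{Z},
\]
and the \emph{cells} are the squares $\{0,\dots,\ell-1\}^2+\ell v$ with $v\in\mathbb{Z}^2$. Distances are measured in the maximum norm, and two sets \emph{touch} if their distance is at most $1$. The boundaries of the bricks form a graph whose vertices we call \emph{junctions}. Three bricks meet at each junction, and two distinct bricks touch exactly when they share an edge. A measure is \emph{periodic} if it is invariant under the translations that permute the bricks.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.9]
\draw (0,0) rectangle (1,1);    \node at (0.5,0.5) {$X$};
\draw (1,0) rectangle (2,1);    \node at (1.5,0.5) {$Y$};
\draw (-0.5,1) rectangle (0.5,2); \node at (0,1.5) {$Z$};
\draw (0.5,1) rectangle (1.5,2);  \node at (1,1.5) {$W$};
\end{tikzpicture}
\caption{A $2\times2$ cluster of bricks. Only $Y$ and $Z$ do not touch.}
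\label{fig:cluster}
\end{figure}

We write $H$ for the Shannon entropy, $I(A:C|B)$ for the conditional mutual information, $D$ for the relative entropy, and $\mu_R$ for the marginal of $\mu$ on $R$. Logarithms are natural. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the model and the temperature, but not on $L$.

A classical \emph{model} is a translation-invariant, real-valued interaction of finite range, together with an inverse temperature $0<\beta<\infty$. For a periodic measure $\nu$, let $F(\nu)$ be its energy per site minus $\beta^{-1}$ times its entropy per site. The minimum of $F$ is the free energy density $f$, and it is attained by every translation-invariant Gibbs measure.

A distribution $P$ on the cluster of Fig.~\ref{fig:cluster} is \emph{admissible} if
\begin{equation}\label{eq:constraints}
P_{XY}=P_{ZW},\qquad P_{XZ}=P_{YW},\qquad I_P(Y:Z|X)=I_P(Y:Z|W)=0,
\end{equation}
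where the first two equalities are up to translation. By Refs.~\cite{Pickard,Kim}, an admissible $P$ is the marginal of a periodic measure $\nu_P$ with two properties. Its entropy per brick is $H_P(W|XYZ)$, and under $\nu_P$ every row of bricks is a Markov chain. The error of the ansatz is
\begin{equation}
\Delta_L:=\min_{P\text{ admissible}}F(\nu_P)-f\;\geq 0 .
\end{equation}

\subsection{Main results}

We call a measure \emph{exactly Markovian} if $I(A:C|B)=0$ for all disjoint finite unions of bricks $A,B,C$ such that $A$ does not touch $C$. Here $B$ may be empty. This is much stronger than the two Markov conditions in Eq.~\eqref{eq:constraints}.

To quantify an approximate scaling law, we use the finer tiling. An \emph{$\ell$-triple} $(A,B,C)$ consists of disjoint finite unions of cells such that $A\cup B$ fits in a square of side $L$ and $A$ does not touch $C$. Define
\begin{equation}
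\varepsilon_\ell(\mu):=\sup I_\mu(A:C|B),\qquad
\eta_\ell(\mu):=\sup\,\max_{a,b,c}\left|\log\frac{\mu(a|b,c)}{\mu(a|b)}\right| .
\end{equation}
The suprema are over $\ell$-triples, and $a,b,c$ are configurations on $A,B,C$. We use $\eta_\ell$ only when $\mu$ has full support.

\begin{theorem}\label{thm:exact}
For every probability measure $\mu$ on the spin configurations and every $\ell\geq1$, there is an exactly Markovian measure $\nu$ such that, for every union $R$ of $n$ bricks,
\begin{equation}
\boxed{D(\mu_R\|\nu_R)\leq 49\,n\,\varepsilon_\ell(\mu).}
\end{equation}
If $\mu$ has full support, then also $|\log(\nu_R/\mu_R)|\leq49\,n\,\eta_\ell(\mu)$ pointwise. If $\mu$ is periodic, so is $\nu$.
\end{theorem}

The measure $\mu$ need not be a Gibbs measure, and the constant does not depend on $q$. A converse holds at the scale of bricks. If $\nu$ obeys $I_\nu(A:C|B)=0$, then $D(\mu_{ABC}\|\nu_{ABC})\geq I_\mu(A:C|B)$. So the distance to the exact family is controlled from both sides by conditional mutual informations.

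Our second result concerns the free energy. Let $\mu_\Lambda^\tau$ be the Gibbs distribution in a finite set $\Lambda$ with boundary condition $\tau$. A model is \emph{weakly mixing} if there are constants $c_1,c_2>0$ such that, for all $A\subset\Lambda$ and all $\tau,\tau'$,
\[
\|(\mu_\Lambda^\tau)_A-(\mu_\Lambda^{\tau'})_A\|_{\TV}\leq c_1\sum_{x\in A,\;y\notin\Lambda}e^{-c_2|x-y|}.
\]
By the Ising model we mean the nearest-neighbor ferromagnet on $\mathbb{Z}^2$ in a uniform field $h$.

\begin{theorem}\label{thm:rates}
(a) For every weakly mixing model there is an $L_0$ such that $\Delta_L\leq e^{-\Omega(L)}$ as $L\to\infty$ through multiples of $L_0$.

(b) The same conclusion holds for the Ising model at every $(\beta,h)\neq(\beta_c,0)$.

(c) For the Ising model at $(\beta_c,0)$, we have $\Delta_L=\Theta(L^{-2})$ as $L\to\infty$ through multiples of $18$.
\end{theorem}

Part (b) includes the line of phase coexistence, where weak mixing fails. The lower bound in part (c) applies to every admissible $P$.

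We now turn to qubits, replacing Shannon entropies by von Neumann entropies in all definitions. Let $R=ABC$ consist of three consecutive bricks in a row. The quantum ansatz imposes, among other conditions, the \emph{row constraint}
\begin{equation}\label{eq:row}
I(A:C|B)=0;
\end{equation}
see Ref.~\cite[Section 3.5]{KimSimple}. Let $\Delta_L^{\mathrm Q}$ be the infimum of $F(\omega)-f$ over the periodic states $\omega$ that obey Eq.~\eqref{eq:row}. At zero temperature, $F$ is the energy per site. Further constraints can only increase this error.

We consider two models. With $\pX,\pY,\pZ$ denoting the Pauli matrices, the first is a stack of chains,
\begin{equation}
\hat H_1=\sum_{x,y}\pZ_{x,y}\pX_{x+1,y}.
\end{equation}
The second has two qubits $s_{x,y}$ and $r_{x,y}$ at each site. Prepare every $s$ in $|+\rangle$, and every $r$ in the pure state $|\phi\rangle$ with Bloch vector $(\tfrac35,0,\tfrac45)$. Apply a CNOT gate from each $s_{x,y}$ to $r_{x,y+1}$, and then a CZ gate between each $s_{x,y}$ and $r_{x+1,y+1}$. Call this depth-two circuit $U$, and set
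\begin{equation}
\hat H_2=\sum_{\text{qubits }u}U\Pi_uU^\dagger ,
\end{equation}
where $\Pi_u$ projects onto the state orthogonal to the initial state of $u$. This is a sum of commuting local projectors. Its unique, gapped ground state is the output of the circuit.

\begin{theorem}\label{thm:quantum}
Let $\rho$ be the Gibbs state of $\hat H_1$ at any fixed $0<\beta<\infty$, or the ground state of $\hat H_2$. As $L\to\infty$ through multiples of $18$, the following hold.

(a) $I_\rho(A:C|B)\leq e^{-\Omega(L)}$. For the Gibbs state, moreover, $\varepsilon_\ell(\rho)\leq e^{-\Omega(L)}$.

(b) Every state $\omega$ on $R$ that obeys Eq.~\eqref{eq:row} satisfies $\|\sqrt{\rho_R}-\sqrt{\omega}\|_2\geq\Omega(1/L)$, in the Hilbert--Schmidt norm.

(c) $\Delta^{\mathrm Q}_L\geq\Omega(L^{-4})$.
\end{theorem}

The relative entropy, in either order, is at least $\|\sqrt\rho-\sqrt\omega\|_2^2$. Hence Theorem~\ref{thm:exact} is false for quantum states, even if $\varepsilon_\ell$ is replaced by a positive power of $\varepsilon_\ell$ times a polynomial in $L$.

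\section{From approximate to exact constraints}\label{sec:exact}

This section proves Theorem~\ref{thm:exact}. We generate $\nu$ one piece at a time, using the conditional probabilities of $\mu$.

\subsection{The construction}

The cells adjacent to an edge of the wall form a \emph{ladder}. Each rung is a pair of cells, one in each of the two bricks that share the edge. A horizontal edge has $9$ rungs and a vertical edge has $18$. The first and last rungs lie in the \emph{cores} of the two endpoints, where the core of a junction is the $2\times2$ block of cells centered on it.

Group the other rungs, in order, into $u_0,\dots,u_6$. Each $u_i$ is a single rung, except that on a vertical edge $u_3$ consists of ten rungs. Write $u_i=(x_i,w_i)$, with all the $x_i$ in one brick and all the $w_i$ in the other. We make these choices of orientation periodically, and we use the same symbol for a set of cells and for its configuration.

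For a junction $p$, let $T_p$ be its core together with the nearest rung, $u_0$ or $u_6$, of each of its three edges. The ladders cover exactly the outermost cells of each brick, which we call its \emph{frame}. The remaining $16\times16$ cells are its \emph{interior}.

We draw $\nu$ in three stages.
\begin{enumerate}
\item Independently for each junction $p$, draw $T_p$ from its marginal under $\mu$.
\item Independently for each edge $e$, draw $u_1,\dots,u_5$ in seven steps from the kernel
\begin{equation}\label{eq:kernel}
\boxed{\begin{aligned}
Q_e={}&\mu(x_1x_2|u_0)\;\mu(w_2|x_1x_2)\;\mu(w_1|u_0x_1u_2)\\
&\times\mu(w_4w_5|u_6)\;\mu(x_4|w_4w_5)\;\mu(x_5|u_6w_5u_4)\;\times\;\mu(u_3|u_2u_4).
\end{aligned}}
\end{equation}
\item Independently for each brick, draw its interior from $\mu$ conditioned on its frame.
\end{enumerate}
If a conditioning event has $\mu$-probability zero, we use the uniform distribution. Clearly $\nu$ is periodic when $\mu$ is.

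\begin{figure}[h]
\centering
\begin{tabular}{c|c|c|c|c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$u_0$}&\multicolumn{1}{c}{$u_1$}&\multicolumn{1}{c}{$u_2$}&\multicolumn{1}{c}{$u_3$}&\multicolumn{1}{c}{$u_4$}&\multicolumn{1}{c}{$u_5$}&\multicolumn{1}{c}{$u_6$}\\ \cline{2-8}
$x$&$\bullet$&1&1&7&5&6&$\bullet$\\ \cline{2-8}
$w$&$\bullet$&3&2&7&4&4&$\bullet$\\ \cline{2-8}
\end{tabular}
\caption{The order of the steps in Eq.~\eqref{eq:kernel}. Dots mark cells drawn in the first stage.}
\label{fig:order}
\end{figure}

We call each set drawn in a single step a \emph{piece}. The construction has the following property:
\begin{equation}\label{eq:star}
\text{each piece is conditioned on every earlier cell that touches it.}
\end{equation}
Indeed, different sets $T_p$ do not touch. The rungs $u_1,\dots,u_5$ of an edge touch no core and no other ladder. Within a ladder, the property can be read off from Fig.~\ref{fig:order}. Finally, an interior touches only its own frame. The same observations show that pieces drawn in parallel do not touch, so we may list them in any order.

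Let $R$ be a union of $n$ bricks. Let $R^+$ consist of all the pieces that belong to these bricks, to their edges, or to their junctions. There are at most $(1+6\cdot7+6)n=49n$ of them. Since $R^+$ contains the conditioning cells of each of its pieces,
\begin{equation}\label{eq:product}
\nu_{R^+}=\prod_p\mu(T_p)\prod_eQ_e\prod_{\text{bricks of }R}\mu(\text{interior}\,|\,\text{frame}),
\end{equation}
where $p$ and $e$ run over the junctions and edges of the bricks of $R$.

\subsection{Exactness}

When we keep a brick and sum over its neighbor, the summed spins can carry correlations along the common edge. The order in Fig.~\ref{fig:order} interrupts them, whichever side is summed over.

\begin{lemma}\label{lem:factor}
The marginal $\nu_R$ is a product of functions, each of which depends only on a set of mutually touching bricks of $R$.
\end{lemma}

\begin{proof}
We sum Eq.~\eqref{eq:product} over the cells outside $R$. Each factor in the last product depends on one brick of $R$. If both bricks along an edge $e$ belong to $R$, then $Q_e$ depends on those two bricks only. These factors already have the required form.

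Suppose that only the $x$ side of $e$ belongs to $R$. Then $w_1,\dots,w_5$ occur in no factor other than $Q_e$. Within $Q_e$, the variable $w_1$ occurs only in $\mu(w_1|u_0x_1u_2)$, which sums to one. After this summation, $u_0$ occurs only in the first factor of Eq.~\eqref{eq:kernel}. Therefore
\begin{equation}\label{eq:cut}
\sum_{w_1,\dots,w_5}Q_e=\mu(x_1x_2|u_0)\;g(x_1,\dots,x_5,u_6)
\end{equation}
for some function $g$. If only the $w$ side belongs to $R$, we sum over $x_5$ first, and obtain
\begin{equation}\label{eq:cut2}
\sum_{x_1,\dots,x_5}Q_e=\mu(w_4w_5|u_6)\;g'(u_0,w_1,\dots,w_5).
\end{equation}
In either case the result is a product of two factors, one for each endpoint $p$ of $e$. The factor for $p$ depends only on $T_p$ and on a brick of $R$ that meets $p$.

It remains to sum over the cells of $T_p\setminus R$ for each $p$. They occur only in $\mu(T_p)$ and in the factors just assigned to $p$. These sums can thus be carried out separately for each junction. Each of them gives a function of the bricks of $R$ that meet at that junction.
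\end{proof}

Now let $A,B,C$ be disjoint finite unions of bricks such that $A$ does not touch $C$, and take $R=A\cup B\cup C$. No factor in Lemma~\ref{lem:factor} involves both $A$ and $C$. So $\nu_R$ is a function of $(a,b)$ times a function of $(b,c)$, which means that $I_\nu(A:C|B)=0$. Thus $\nu$ is exactly Markovian.

\subsection{Closeness}

List the pieces of $R^+$ as $A_1,A_2,\dots$ in the order in which they are drawn. Let $B_i$ be the conditioning set of $A_i$, and let $C_i=(A_1\cup\dots\cup A_{i-1})\setminus B_i$. The set $A_i\cup B_i$ fits in a square of side $L$, so by Eq.~\eqref{eq:star}, $(A_i,B_i,C_i)$ is an $\ell$-triple. The chain rule gives, on the support of $\mu_{R^+}$,
\begin{equation}
\log\frac{\mu_{R^+}}{\nu_{R^+}}=\sum_i\log\frac{\mu(a_i|b_i,c_i)}{\mu(a_i|b_i)}.
\end{equation}
The expectation of the right-hand side under $\mu$ is $\sum_iI_\mu(A_i:C_i|B_i)\leq49n\varepsilon_\ell$. If $\mu$ has full support, its absolute value is at most $49n\eta_\ell$. Both bounds survive marginalization from $R^+$ to $R$. This proves Theorem~\ref{thm:exact}.\qed

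\section{Free energy}\label{sec:free}

We use two standard facts. First, two distributions on $n$ spins at total variation distance $\delta$ have entropies that differ by at most
\begin{equation}\label{eq:continuity}
n\delta\log q+2\sqrt\delta .
\end{equation}
Second, let $\mu$ be a translation-invariant Gibbs measure and let $\nu$ be periodic. If $\Gamma_N$ is an $N\times N$ array of bricks, then~\cite[Chapter 15]{Georgii}
\begin{equation}\label{eq:specific}
\lim_{N\to\infty}N^{-2}D(\nu_{\Gamma_N}\|\mu_{\Gamma_N})=\beta L^2\,(F(\nu)-f).
\end{equation}

\begin{proposition}\label{prop:free}
If $\mu$ is a translation-invariant Gibbs measure and $\ell$ is at least the range of the interaction, then
\begin{equation}
\Delta_L\leq\frac{49\,\eta_\ell(\mu)}{\beta L^2}\qquad\text{and}\qquad\Delta_L\leq O\big(\varepsilon_\ell(\mu)^{1/4}\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu$ be the measure of Theorem~\ref{thm:exact}. Its marginal $P$ on $XYZW$ is admissible. Every interaction term lies within three bricks that meet at a junction, and hence within a translate of $XYZW$. So $\nu$ and $\nu_P$ have the same energy density.

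Order the bricks row by row, from left to right and from bottom to top. The earlier bricks that touch $W$ are $X$, $Y$ and $Z$. By the chain rule, the entropy per brick of any periodic measure is at most $H(W|XYZ)$, with equality if the measure is exactly Markovian. Hence $F(\nu)=F(\nu_P)$ and $\Delta_L\leq F(\nu)-f$. The first bound now follows from Eq.~\eqref{eq:specific} and the pointwise estimate in Theorem~\ref{thm:exact}.

For the second bound, let $\delta$ be the total variation distance between $\mu$ and $\nu$ on $XYZW$. Pinsker's inequality gives $\delta\leq10\sqrt{\varepsilon_\ell}$. The energies per site differ by $O(\delta)$. By Eq.~\eqref{eq:continuity}, the two values of $L^{-2}H(W|XYZ)$ differ by $O(\sqrt\delta)$. This quantity equals the entropy per site for $\nu$, and is an upper bound on it for $\mu$. Therefore $F(\nu)\leq F(\mu)+O(\sqrt\delta)=f+O(\sqrt\delta)$.
\end{proof}

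\subsection{Exponential convergence}

To prove parts (a) and (b) of Theorem~\ref{thm:rates}, it suffices to show that $\varepsilon_\ell(\mu)\leq e^{-\Omega(\ell)}$. Fix an $\ell$-triple $(A,B,C)$. Let $V$ be the union of the cells that touch $A$, including those of $A$, and put $\Lambda=V\setminus B$. Then $C$ lies outside $V$, and every site outside $V$ is at distance more than $\ell$ from $A$.

Let $\pi_b$ be the marginal on $A$ of the Gibbs distribution in $\Lambda$, with boundary condition $b$ on $B$ and a fixed reference configuration elsewhere. Put
\[
\delta:=\mathbb{E}_{\tau\sim\mu}\,\big\|(\mu_\Lambda^\tau)_A-\pi_{\tau_B}\big\|_{\TV}.
\]
Both $\mu(\cdot|b,c)$ and $\mu(\cdot|b)$ are mixtures of the distributions $(\mu^\tau_\Lambda)_A$ with $\tau_B=b$. By convexity, each is on average within $\delta$ of $\pi_b$. Equation~\eqref{eq:continuity} then gives
\[
I_\mu(A:C|B)=H(A|B)-H(A|BC)\leq O(L^2\sqrt\delta).
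\]
So we only need to show that $\delta\leq e^{-\Omega(\ell)}$, uniformly over $\ell$-triples.

\begin{proof}[Proof of Theorem~\ref{thm:rates}(a)]
We use the theorem of Martinelli, Olivieri and Schonmann~\cite{MOS}. For a weakly mixing model in two dimensions, there are $\ell_0$ and $c_3>0$ with the following property. If $\Lambda$ is a finite union of squares of the $\ell_0$-grid and $A\subset\Lambda$, then changing the boundary condition at one site $y$ changes the marginal on $A$ by $O(|A|e^{-c_3\operatorname{dist}(A,y)})$ in total variation.

Take $\ell$ to be a multiple of $\ell_0$. We can pass from $\tau$ to the boundary condition of $\pi_{\tau_B}$ by changing $O(L^2)$ relevant sites, all outside $V$. Hence $\delta=O(L^4e^{-c_3\ell})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(b)]
The Ising model is weakly mixing if $\beta<\beta_c$ or $h\neq0$~\cite{MOS,SS}. It remains to treat $h=0$ and $\beta>\beta_c$. Let $\mu$ be the plus state, and take the reference configuration to be all plus. The boundary condition of $\pi_{\tau_B}$ then dominates $\tau$.

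Couple the two Gibbs distributions in $\Lambda$ monotonically, revealing one site at a time. At each step, choose an unrevealed site adjacent to the complement of $V$, or adjacent to a revealed site at which the lower configuration is minus. When no such site is left, every neighbor of the unrevealed region either lies in $B$ or is plus in both configurations. We can then complete the two configurations identically.

The configurations therefore agree on $A$, unless the lower one contains a path of minus spins that starts in $A$ and has diameter at least $\ell$. After averaging over $\tau$, the lower configuration is distributed according to $\mu$. In the plus state at any $\beta>\beta_c$, the diameter of the minus cluster of a given site has an exponential tail~\cite{CCS}. Hence $\delta\leq L^2e^{-\Omega(\ell)}$.
\end{proof}

\section{The critical point}\label{sec:critical}

In this section, $\mu$ is the unique Gibbs measure of the Ising model at $(\beta_c,0)$, and $\sigma_x$ is the spin at $x$. We prove Theorem~\ref{thm:rates}(c).

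\subsection{Upper bound}

For disjoint finite sets $A$ and $C$, take a large box and contract each of the two sets to a single vertex. Consider the probability that these two vertices are connected in the critical FK-Ising model on the resulting graph. Let $\varphi(A,C)$ be its upper limit as the box grows.

The next lemma bounds likelihood ratios in the presence of arbitrary pinned spins. A comparison of this kind appears in Ref.~\cite{OpenAI}. We give a short derivation from the inequality of Ding, Song and Sun~\cite[Theorem 1.1]{DSS}. That inequality states that, for an Ising ferromagnet on a finite graph,
\begin{equation}\label{eq:DSS}
\langle\sigma_o\rangle_{g+g'}-\langle\sigma_o\rangle_{g-g'}\leq\langle\sigma_o\rangle_{g'}-\langle\sigma_o\rangle_{-g'} .
\end{equation}
Here the subscripts are external fields, $g$ takes values in $[-\infty,\infty]$, $g'$ takes values in $[0,\infty]$, and the two are never infinite at the same vertex.

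\begin{lemma}\label{lem:ratio}
For disjoint finite sets $A,B,C$ and all configurations $a,b,c$ on them,
\[
\left|\log\frac{\mu(a|b,c)}{\mu(a|b)}\right|\leq8\artanh\varphi(A,C).
\]
\end{lemma}

\begin{proof}
We work in a finite box with free boundary conditions, and let the box grow at the end. Fix $b$, and let $p(a,c)$ be the conditional distribution on $A\cup C$. The FKG lattice condition is preserved by conditioning and marginalization~\cite{KR}, so $\log p$ is supermodular. Write $+$ and $-$ for the constant configurations. Then
\[
\Psi(a,c):=\log\frac{p(a,c)\,p(-,-)}{p(a,-)\,p(-,c)}
\]
is increasing in both arguments. It takes values in $[0,4J]$, where $4J:=\Psi(+,+)$.

Since $p(a,c)=p_1(a)p_2(c)e^{\Psi(a,c)}$, every $p(a|c)$ is within a factor $e^{4J}$ of one fixed distribution. So is their mixture $p(a)$. Hence $|\log(p(a|c)/p(a))|\leq8J$.

Now contract $A$ and $C$ to vertices $v_A$ and $v_C$. With $B$ pinned to $b$, the joint law of their spins is proportional to $\exp(J\sigma_A\sigma_C+h_A\sigma_A+h_C\sigma_C)$ for some real $h_A$ and $h_C$. Apply Eq.~\eqref{eq:DSS} with $o=v_A$ and the following fields. The field $g$ pins $B$ to $b$, equals $-h_A$ at $v_A$, and vanishes elsewhere. The field $g'$ is infinite at $v_C$ and vanishes elsewhere. The left-hand side is $2\tanh J$. The right-hand side is twice the zero-field correlation of $\sigma_A$ and $\sigma_C$, which is twice the FK connection probability.
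\end{proof}

We also need the crossing estimate of Ref.~\cite{DHN}. Consider the annulus between concentric boxes of radii $r$ and $2r$. Whatever the boundary conditions, the critical FK-Ising model has no open path across it with probability at least $c_0$, where $c_0>0$ does not depend on $r$.

Let $(A,B,C)$ be an $\ell$-triple with $\ell$ large. Every path from $A$ to $C$ visits a site at distance $\lfloor\ell/2\rfloor$ from $A$. These sites can be covered by $O(1)$ boxes of radius $\lfloor\ell/10\rfloor$ centered on some of them. The doubled boxes avoid $A\cup C$, so the path must cross one of the resulting $O(1)$ annuli. By the FKG inequality, $\varphi(A,C)\leq1-c_0^{O(1)}$. Lemma~\ref{lem:ratio} now gives
\begin{equation}\label{eq:eta}
\eta_\ell(\mu)=O(1),
\end{equation}
and Proposition~\ref{prop:free} gives $\Delta_L=O(L^{-2})$.

\subsection{Lower bound}

Let $P$ be admissible, let $\nu=\nu_P$, and put $\kappa=\beta L^2(F(\nu)-f)$. We show that $\kappa$ is bounded below by a positive constant. The idea is that a row of $\nu$ is a Markov chain, which cannot reproduce a power law.

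Let $R$ be a row of $2j+1$ consecutive bricks, with $j$ to be chosen, and let $\delta=\|\nu_R-\mu_R\|_{\TV}$. Denote every second brick of $R$ by $V_0,\dots,V_j$, and let $\pi$ be the marginal of $\mu$ on one brick. In Steps 1 and 2, the constants depend on none of $j$, $L$ and $P$.

\emph{Step 1: an upper bound on the dependence between $V_0$ and $V_j$.} Let $\Pi$ be the transition kernel from $V_0$ to $V_1$ under $\mu$. By Eq.~\eqref{eq:eta}, $\Pi(v,\cdot)\geq\theta\pi$ for all $v$, with a constant $\theta>0$. So in the stationary Markov chain with kernel $\Pi$, the joint law at times $0$ and $j$ is within $(1-\theta)^j$ of $\pi\otimes\pi$.

Under $\nu$, the sequence $V_0,\dots,V_j$ is also a Markov chain. Its initial law is within $\delta$ of $\pi$, and each of its transition kernels is on average within $2\delta$ of $\Pi$. The two chains are thus within $(2j+1)\delta$ of each other. Comparing $\nu_R$ with $\mu_R$ once more, we obtain
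\begin{equation}\label{eq:step1}
\|\mu_{V_0V_j}-\pi\otimes\pi\|_{\TV}\leq(1-\theta)^j+(2j+2)\delta .
\end{equation}

\emph{Step 2: a lower bound on the same quantity.} Let $M_i=L^{-15/8}\sum_{x\in V_i}\sigma_x$, which has mean zero under $\mu$. The critical two-point function is of order $|x-y|^{-1/4}$~\cite{MW,DHN}. Hence
\[
\mathbb{E}_\mu[M_0M_j]\geq\Omega(j^{-1/4}),\qquad\mathbb{E}_\mu[M_i^2]=O(1).
\]
Lebowitz's inequality~\cite{Lebowitz} gives $\mathbb{E}_\mu[M_i^4]\leq3\,\mathbb{E}_\mu[M_i^2]^2=O(1)$. Integrate $M_0M_j$ against the signed measure $\mu_{V_0V_j}-\pi\otimes\pi$ and apply the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:step2}
\|\mu_{V_0V_j}-\pi\otimes\pi\|_{\TV}\geq\Omega(j^{-1/2}).
\end{equation}
Fix $j$ so large that $(1-\theta)^j$ is less than half of this lower bound. Equations~\eqref{eq:step1} and~\eqref{eq:step2} then imply $\delta\geq\delta_0$, with $\delta_0>0$ independent of $L$ and $P$.

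\emph{Step 3: from $\delta$ to $\kappa$.} Let $\Lambda$ be a $k\times k$ array of bricks with $R$ at its center, and let $\partial\Lambda$ be its outer site boundary. Put
\[
d:=\mathbb{E}_{\tau\sim\nu_{\partial\Lambda}}D\big(\nu_\Lambda(\cdot|\tau)\,\big\|\,\mu_\Lambda^\tau\big).
\]
An array of $((k+1)N+1)^2$ bricks contains $N^2$ translates of $\Lambda$, surrounded by corridors one brick wide. Expand the relative entropy of $\nu$ with respect to $\mu$ on this array by the chain rule, starting with the corridors. By the Markov property of $\mu$ and convexity, each translate contributes at least $d$. Letting $N\to\infty$ in Eq.~\eqref{eq:specific} gives $d\leq(k+1)^2\kappa$. By Pinsker's inequality,
\begin{equation}
\delta_0\leq\delta\leq(k+1)\sqrt\kappa+\max_\tau\|(\mu_\Lambda^\tau)_R-\mu_R\|_{\TV}.
\end{equation}
The number of disjoint dyadic annuli that separate $R$ from $\partial\Lambda$ tends to infinity with $k$, uniformly in $L$. Hence $\varphi(R,\partial\Lambda)\to0$, and by Lemma~\ref{lem:ratio} with $B$ empty, the last term also tends to zero uniformly in $L$. Fix $k$ so that this term is at most $\delta_0/2$. Then $\kappa\geq\delta_0^2/(2k+2)^2$, which completes the proof of Theorem~\ref{thm:rates}.\qed

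\section{Quantum marginals}\label{sec:quantum}

This section proves Theorem~\ref{thm:quantum}. We first identify a quantity that is constant in time for every exact Markov chain, and then evaluate it in the two models.

\subsection{A conserved correlator}

Let $\hat a$ and $\hat c$ be operators of norm at most one on $A$ and $C$, respectively. For a state $\rho$ on $ABC$ and real $t$, define
\begin{equation}
G_\rho(t):=\Tr\big[\rho^{1/2+it}\,\hat a\,\rho^{1/2-it}\,\hat c\big],
\end{equation}
with the powers taken to be zero on the kernel of $\rho$.

\begin{lemma}\label{lem:modular}
If $I_\omega(A:C|B)=0$, then for every state $\rho$ and every real $t$,
\begin{equation}
\boxed{\|\sqrt\rho-\sqrt\omega\|_2\geq\frac{|G_\rho(t)-G_\rho(0)|}{4(1+|t|)}.}
\end{equation}
\end{lemma}

\begin{proof}
By the structure theorem for quantum Markov chains~\cite{HJPW}, the Hilbert space of $B$ decomposes as $\bigoplus_iB_i'\otimes B_i''$ in such a way that $\omega=\bigoplus_ip_i\,\omega_i'\otimes\omega_i''$. Here $\omega_i'$ is a state on $AB_i'$ and $\omega_i''$ is a state on $B_i''C$. Therefore
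\[
G_\omega(t)=\sum_ip_i\Tr[\omega_i'\hat a]\Tr[\omega_i''\hat c],
\]
which does not depend on $t$.

The function $x\mapsto x^{1\pm2it}$ on $[0,\infty)$ is Lipschitz with constant at most $1+2|t|$. Expanding in the eigenbases of $\sqrt\rho$ and $\sqrt\omega$ gives
\[
\|\rho^{1/2\pm it}-\omega^{1/2\pm it}\|_2\leq(1+2|t|)\,\|\sqrt\rho-\sqrt\omega\|_2 .
\]
All these powers have Hilbert--Schmidt norm one. So $|G_\rho(t)-G_\omega(t)|\leq2(1+2|t|)\|\sqrt\rho-\sqrt\omega\|_2$. Adding this to the same bound at $t=0$ proves the claim.
\end{proof}

\subsection{The marginals of the two models}

On a chain of $n$ qubits, let $\gamma_j=\pY_1\cdots\pY_{j-1}\pX_j$. These are Majorana operators, and
\[
g_j:=\pZ_j\pX_{j+1}=-i\gamma_j\gamma_{j+1}.
\]
For $u\in\mathbb{C}^n$, write $\gamma(u)=\sum_ju_j\gamma_j$. Let $M$ be a Hermitian, antisymmetric $n\times n$ matrix with $\|M\|<1$, and let $K=2\artanh M$. The Gaussian state $\rho[M]\propto\exp(-\frac14\sum K_{jj'}\gamma_j\gamma_{j'})$ obeys Wick's rule, with
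\begin{equation}\label{eq:gauss}
\langle\gamma(u)\gamma(u')\rangle=u^T(1+M)u',\qquad\rho[M]^z\gamma(u)\rho[M]^{-z}=\gamma(e^{-zK}u).
\end{equation}
Its entropy is $n\log2-\frac12\Tr[(1+M)\log(1+M)]$.

From now on, $M$ is the convolution operator on $\ell^2(\mathbb{Z})$ that multiplies $e^{ikj}$ by
\begin{equation}\label{eq:symbols}
m(k)=\tanh(2\beta\sin k)\quad\text{for }\hat H_1,\qquad m(k)=-2\lambda\sin k\quad\text{for }\hat H_2,
\end{equation}
where $\lambda=12/25$. In both cases $\|M\|<1$. We write $M_I$ for the restriction of $M$ to an interval $I$, and $M_n$ when $I=[1,n]$.

\emph{The Gibbs state.} The chains in $\hat H_1$ are independent. The Gibbs state of a finite chain is Gaussian, with $K_{j,j+1}=-2i\beta$, and its covariance converges to $M$ far from the ends. This state is a linear combination of products of distinct $g_j$. A product that contains $g_j$ acts nontrivially on both qubits $j$ and $j+1$. So the partial trace onto an interval keeps exactly the products of those $g_j$ that lie inside it, and their coefficients are given by Wick's rule. It follows that the marginal of the infinite chain on $n$ consecutive qubits is $\rho[M_n]$.

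\emph{The ground state.} The ground state of $\hat H_2$ is a product over ladders, each consisting of the qubits $s_j=s_{j,y}$ and $r_j=r_{j,y+1}$ for a fixed $y$. The state of a ladder is the uniform superposition over bit strings $s$ of
\[
|s\rangle\otimes\bigotimes_j\pZ^{s_{j-1}}\pX^{s_j}|\phi\rangle .
\]
Given $s$, the qubit $r_j$ has Bloch vector $(\frac35(-1)^{s_{j-1}},0,\frac45(-1)^{s_j})$. When we average over $s$, a term survives only if each sign occurs an even number of times. The marginal on $r_1,\dots,r_n$ is therefore
\begin{equation}\label{eq:matching}
2^{-n}\sum_{\mathcal S}\lambda^{|\mathcal S|}\prod_{j\in\mathcal S}g_j ,
\end{equation}
where $\mathcal S$ runs over the subsets of $[1,n-1]$ with no two consecutive elements. This is the Wick expansion of $\rho[M_n]$, because $M$ is tridiagonal with $M_{j,j+1}=i\lambda$.

The other leg is similar. Put $d=s\oplus s'$. The overlap of the two $r$-states attached to $s$ and $s'$ is
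\[
\prod_j(-1)^{s_j'd_{j-1}}\langle\phi|\pZ^{d_{j-1}}\pX^{d_j}|\phi\rangle .
\]
Since $\langle\phi|\pZ\pX|\phi\rangle=0$, it vanishes if $d$ has two consecutive ones. Otherwise each $j$ with $d_j=1$ contributes $\lambda(-1)^{s'_{j+1}}$. So the marginal on $s_1,\dots,s_n$ is Eq.~\eqref{eq:matching} with $\pX$ and $\pZ$ exchanged.

The region $R$ contains the $r$ leg of one ladder, the $s$ leg of another, and both legs of $L-1$ further ladders. In both models, then, $\rho_R$ has a tensor factor $\rho[M_{3L}]$ that runs along a row through $A$, $B$ and $C$.

We need two locality estimates. Let $\Phi$ be analytic in the open unit disk, and let $I\subset I'$ be intervals, where $I'$ may be $\mathbb{Z}$. Then, for $j,j'\in I$,
\begin{equation}\label{eq:local}
|\Phi(M_I)_{jj'}-\Phi(M_{I'})_{jj'}|\leq O(1)\,e^{-\Omega(\operatorname{dist}(j,I'\setminus I)+\operatorname{dist}(j',I'\setminus I))}.
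\end{equation}
To see this, write $\Phi$ as a Cauchy integral over a circle of radius between $\|M\|$ and $1$. The entries of $M$ decay exponentially, since $m$ is analytic. By the Combes--Thomas estimate~\cite{CT}, so do the entries of the resolvents on this circle, uniformly in the interval. Equation~\eqref{eq:local} then follows from the resolvent identity.

The second estimate is Proposition 8.1 of Ref.~\cite{BCP}. Take the Gibbs state of a finite chain with a translation-invariant, finite-range interaction, and remove an interval of length $w$ from its middle. For large $w$, the two remaining parts obey $\|(\rho_1\otimes\rho_2)^{-1}\rho_{12}-1\|\leq e^{-\Omega(w)}$, uniformly in their lengths. Hence $\rho_{12}\leq(1+e^{-\Omega(w)})\rho_1\otimes\rho_2$. By iteration, intervals $I_1,\dots,I_N$ separated by gaps of length at least $w$ obey
\begin{equation}\label{eq:mix}
\rho_{I_1\cdots I_N}\leq(1+e^{-\Omega(w)})^N\rho_{I_1}\otimes\cdots\otimes\rho_{I_N}.
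\end{equation}
Taking a limit, the same holds for the infinite chain.

\begin{proof}[Proof of Theorem~\ref{thm:quantum}(a)]
Let $S_n$ be the entropy of $\rho[M_n]$, and let $\Phi(x)=\frac12(1+x)\log(1+x)$. Then
\[
2S_{n+1}-S_n-S_{n+2}=\Tr\Phi(M_{[0,n+1]})-\Tr\Phi(M_{[0,n]})-\Tr\Phi(M_{[1,n+1]})+\Tr\Phi(M_{[1,n]}).
\]
For diagonal entries with $j\leq n/2$, pair the terms that differ by the site $n+1$. For $j>n/2$, pair those that differ by the site $0$. By Eq.~\eqref{eq:local}, the total is $O(e^{-\Omega(n)})$. Summing twice, we obtain constants $\alpha_1$ and $\alpha_0$ such that
\begin{equation}\label{eq:scaling}
S_n=\alpha_1n+\alpha_0+O(e^{-\Omega(n)}).
\end{equation}
Each chain or single leg in $R$ thus contributes $2S_{2L}-S_L-S_{3L}\leq e^{-\Omega(L)}$ to $I_\rho(A:C|B)$. A full ladder contributes nothing. Indeed, undoing the CZ gates inside a segment of length at least two shows that its entropy does not depend on its length. This proves the first claim.

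Now let $\rho$ be the Gibbs state, and let $(A',B',C')$ be an $\ell$-triple. By strong subadditivity, we may enlarge $C'$ to all the cells of a large box that lie outside $B'$ and do not touch $A'$. Only the chains that meet $A'$ contribute to $I_\rho(A':C'|B')$, and there are at most $L$ of them.

In each such chain, each of the sets $A'B'$, $B'C'$, $B'$ and $A'B'C'$ consists of $O(1)$ intervals whose lengths and gaps are at least $\ell$. By Eqs.~\eqref{eq:mix} and~\eqref{eq:scaling}, its entropy is $\alpha_1$ times its size plus $\alpha_0$ times its number of intervals, up to $e^{-\Omega(\ell)}$. Both terms cancel in the conditional mutual information, because $A'$ does not touch $C'$.
\end{proof}

\subsection{Transport}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}(b)]
We choose $\hat a$ and $\hat c$ to act on the factor $\rho[M_{3L}]$, so the other factors of $\rho_R$ drop out of $G_{\rho_R}(t)$. Let $K=2\artanh M_{3L}$. For unit vectors $u$ supported in $[1,L]$ and $u'$ supported in $[2L+1,3L]$, set
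\[
\hat a=\tfrac12\gamma(u)^\dagger\gamma(u),\qquad\hat c=\tfrac12\gamma(u')^\dagger\gamma(u').
\]
These operators have norm at most one. They are quadratic in the $\gamma_j$, so they act on the qubits of $A$ and $C$, respectively.

Write $G_{\rho_R}(t)=\langle(\rho^{-1/2+it}\hat a\rho^{1/2-it})\,\hat c\rangle$ with $\rho=\rho[M_{3L}]$. By Eq.~\eqref{eq:gauss} and $K^T=-K$, the contraction of an evolved Majorana operator with an unevolved one is given by the matrix
\[
e^{-(1/2-it)K}(1+M_{3L})=e^{itK}\sech(K/2)=:U_t .
\]
This matrix is real, since $K$ is purely imaginary. Wick's rule gives
\begin{equation}\label{eq:wick}
G_{\rho_R}(t)=\langle\hat a\rangle\langle\hat c\rangle+\tfrac14\big(|\langle u,U_tu'\rangle|^2-|\langle\bar u,U_tu'\rangle|^2\big).
\end{equation}

We take $u$ and $u'$ to be wave packets. Let $E(k)=2\artanh m(k)$, $k_0=\pi/4$, $E_0=E(k_0)$ and $v=E'(k_0)$. By Eq.~\eqref{eq:symbols}, $v\neq0$. Fix a smooth real function $\chi$ supported in $(-\frac14,\frac14)$ with $\int\chi^2=1$, and put
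\[
\psi_y(j)=L^{-1/2}e^{ik_0j}\chi\big((j-y)/L\big),\qquad L/2\leq y\leq5L/2 .
\]
Then $\|\psi_y\|=1+O(1/L)$ and $\langle\bar\psi_y,\psi_y\rangle=O(1/L)$.

The packet $\psi_y$ stays at distance at least $L/4$ from the ends of the chain. By Eq.~\eqref{eq:local}, $K$ acts on it as the convolution with symbol $E(k)$, up to an error $e^{-\Omega(L)}$. The kernel of this convolution decays exponentially, so a Taylor expansion of $\chi$ gives, in norm,
\begin{equation}\label{eq:packet}
K\psi_y=E_0\psi_y+iv\,\partial_y\psi_y+O(L^{-2}).
\end{equation}
Hence $e^{iE_0t}\psi_{y-vt}$ solves the equation $\partial_t\psi=iK\psi$ up to an error $O(L^{-2})$. At $t_*=2L/v$, Duhamel's formula gives
\[
e^{it_*K}\psi_{5L/2}=e^{iE_0t_*}\psi_{L/2}+O(1/L).
\]
Equation~\eqref{eq:packet} also gives $\|(K-E_0)\psi_y\|=O(1/L)$. Since $\sech$ is Lipschitz, $\sech(K/2)\psi_y=\sech(E_0/2)\psi_y+O(1/L)$.

Let $u$ and $u'$ be the normalizations of $\psi_{L/2}$ and $\psi_{5L/2}$. At $t=0$, both inner products in Eq.~\eqref{eq:wick} are $O(1/L)$, because the supports are disjoint. At $t=t_*$, the first has modulus $\sech(E_0/2)+O(1/L)$ and the second is $O(1/L)$. Therefore
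\begin{equation}
G_{\rho_R}(t_*)-G_{\rho_R}(0)=\tfrac14\sech^2(E_0/2)+O(1/L).
\end{equation}
As $|t_*|=O(L)$, Lemma~\ref{lem:modular} completes the proof.
\end{proof}

\subsection{The cost in free energy}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}(c)]
Let $\omega$ be a periodic state that obeys Eq.~\eqref{eq:row}. By part (b),
\begin{equation}\label{eq:hell}
\|\sqrt{\rho_R}-\sqrt{\omega_R}\|_2^2=2-2\Tr\big[\sqrt{\rho_R}\sqrt{\omega_R}\big]\geq\Omega(L^{-2}).
\end{equation}

Consider $\hat H_2$ first, for which $f=0$. The observables of $R$, conjugated back through $U$, act on a set $R'$ of qubits that lies within $O(1)$ bricks. Let $\omega'$ be the marginal on $R'$ of $\omega$ with the circuit undone, and let $|\xi\rangle$ be the initial product state on $R'$. The terms of $\hat H_2$ are nonnegative, and their expectations sum to $L^2F(\omega)$ over each brick. A union bound therefore gives $\langle\xi|\omega'|\xi\rangle\geq1-O(L^2F(\omega))$.

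A single channel maps $|\xi\rangle\langle\xi|$ to $\rho_R$ and $\omega'$ to $\omega_R$. The quantity $\Tr[\sqrt\rho\sqrt\omega]$ does not decrease under channels, so
\[
\Tr\big[\sqrt{\rho_R}\sqrt{\omega_R}\big]\geq\langle\xi|\sqrt{\omega'}|\xi\rangle\geq1-O(L^2F(\omega)).
\]
Together with Eq.~\eqref{eq:hell}, this gives $F(\omega)\geq\Omega(L^{-4})$.

For $\hat H_1$, let $\rho^\Gamma$ be the Gibbs state of a large square $\Gamma$. As $\Gamma$ grows,
\[
|\Gamma|^{-1}D(\omega_\Gamma\|\rho^\Gamma)\to\beta(F(\omega)-f).
\]
In every row of bricks, place translates of $R$ separated by gaps of one brick. This gives regions $R_1,\dots,R_N$ in $\Gamma$, with $N/|\Gamma|\to1/(4L^2)$. Restrict both states to the union of these regions, and apply Eq.~\eqref{eq:mix} to each chain. The operator monotonicity of the logarithm and the subadditivity of entropy then give
\[
D(\omega_\Gamma\|\rho^\Gamma)\geq\sum_{i=1}^ND(\omega_{R_i}\|\rho^\Gamma_{R_i})-NLe^{-\Omega(L)}.
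\]
For all but a vanishing fraction of the regions, $\rho^\Gamma_{R_i}$ converges to the full-rank state $\rho_R$. Hence
\[
4\beta L^2(F(\omega)-f)\geq D(\omega_R\|\rho_R)-Le^{-\Omega(L)}\geq\Omega(L^{-2}),
\]
where the last step uses Eq.~\eqref{eq:hell}.
\end{proof}

\section{Discussion}\label{sec:discussion}

For classical systems in two dimensions, small conditional mutual informations at one scale imply closeness to an exact solution of the Markov constraints at a larger scale. This makes the ansatz of Ref.~\cite{Kim} exponentially accurate for weakly mixing models, and for the Ising model its rate of convergence singles out the critical point. For quantum systems, small conditional mutual information is not enough. In our two examples, a method that aims at exponential accuracy has to allow the row constraint to be violated.

Some limitations should be stated. Theorem~\ref{thm:exact} uses all the $\ell$-triples, so it does not show that a single four-brick marginal that nearly obeys Eq.~\eqref{eq:constraints} is near an admissible one. Theorem~\ref{thm:rates} describes the optimum of the ansatz, but gives no algorithm for the nonconvex minimization. Our construction also relies on the boundaries between bricks being one-dimensional, and we have not extended it to higher dimensions.

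Finally, we have not determined the quantum exponent. Independent bricks obey the row constraint, so in both models $\Delta_L^{\mathrm Q}$ lies between $\Omega(L^{-4})$ and $O(L^{-1})$. Lemma~\ref{lem:modular} holds for arbitrary states, and it turns any lower bound on modular transport into a lower bound on the distance to Markov chains. It would be interesting to know whether, conversely, slow modular transport is enough to place a state near an exact Markov chain.

\end{document}
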